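\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\fid}{\mathrm{F}}
\newcommand{\DB}{\mathrm{D_B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
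\newcommand{\hrho}{\widehat{\boldsymbol{\rho}}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\sym}{\Pi_{\mathrm{sym}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Mixed state tomography needs neither identical\\ nor independent copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-optimal tomography algorithms assume that their input is a tensor power of the unknown state. It is natural to expect a steep price for dropping this assumption: classically, correlations of range $\kappa$ multiply the sample complexity by $\kappa$. We show that in mixed state tomography the price is additive, and is often only a constant factor.

Consider any joint state of $n$ registers of dimension $d$ in which registers $\kappa$ or more positions apart are independent. The registers may have different marginals, and nearby ones may be entangled. If the average marginal has rank $r$, we learn it to fidelity $1-\eps$ with probability $1-\delta$, in $\poly(n)$ time, from
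\[
n=O\Big(\frac{rd+\kappa\,(r+\log(1/\delta))}{\eps}\Big)
\]
registers. For $r\ge2$ this is optimal in all five parameters. The theorem of Pelecanos, Spilecki, Tang, and Wright is the case of $\kappa=1$ and equal marginals. At constant $\delta$, their sample complexity survives arbitrary drift and arbitrary entanglement of range up to $d$. Our algorithm is not told $\kappa$. We also handle approximately low-rank states, give tight bounds for a class of long-range correlations, and bound the expected error on every input in terms of its two-register marginals.
\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{mixed state tomography}, a device emits $n$ registers of dimension $d$, and we must estimate the state that it is preparing. The usual assumption is that the registers are in the state $\rho^{\otimes n}$. Under this assumption, Pelecanos, Spilecki, Tang, and Wright settled the problem up to constants.

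\begin{theorem}[{\cite[Theorem 1.3]{PSTW25}}]\label{thm:iid}
Given $n=O((rd+\log(1/\delta))/\eps)$ copies of a rank-$r$ state $\rho\in\C^{d\times d}$, one can output in $\poly(n)$ time a state $\hrho$ such that $\fid(\rho,\hrho)\ge1-\eps$ with probability at least $1-\delta$.
\end{theorem}

Their proof uses the channel of Tang, Wright, and Zhandry~\cite{TWZ25} to turn $\rho^{\otimes n}$ into $n$ copies of one random purification, and then learns this pure state. Real devices drift and have memory~\cite{EB13}, and for such a device there is no common purification to learn. Even when all the marginals agree, the obvious response to a memory of length $\kappa$ is to keep only every $\kappa$-th register, which multiplies the cost by $\kappa$. For classical distributions this loss is unavoidable.

We show that for quantum states it can be avoided. All of our upper bounds are for the algorithm in Figure~\ref{fig:alg}. It combines random purification with Hayashi's measurement~\cite{Hay98}, as proposed in~\cite{PSTW25}, and then truncates the result to rank $r$.

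\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Given $n$ registers of dimension $d$ and a target rank $r$:
\begin{enumerate}
\item Permute the registers uniformly at random. Apply the random purification channel with a purifying system of dimension $d$.
\item Measure with the POVM $\{\frac1{n!}\proj{G}^{\otimes n}\,\gamma(dG)\}$. Here $\gamma$ is the standard complex Gaussian measure on $\C^{d\times d}$ and $\ket G=\sum_{a,b}G_{ab}\ket a\ket b$. Call the outcome $\bG$.
\item Let $\widehat{\bG}$ be a best rank-$r$ approximation to $\bG$. Output $\hrho=\widehat{\bG}\widehat{\bG}^\dagger/\norm{\widehat{\bG}}_2^2$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm. The direction of $\ket{\bG}$ is the outcome of Hayashi's measurement. Its length carries no information, but simplifies the analysis.}\label{fig:alg}
\end{figure}

\subsection{Mixed state tomography: with drift, with memory, and with high probability}

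\begin{definition}[Sources]
A \emph{source} is a state $\sigma$ on $(\C^d)^{\otimes n}$. We write $\rho_i$ for its $i$-th marginal and call $\rho=\frac1n\sum_i\rho_i$ its \emph{average state}. The source has \emph{range} $\kappa$ if, for every $i$, the joint state of registers $1,\dots,i$ and registers $i+\kappa,\dots,n$ is a product across these two groups.
\end{definition}

The sources of range $1$ are the products $\rho_1\otimes\dots\otimes\rho_n$. Products of arbitrary $\kappa$-register states have range $\kappa$, and one-dimensional circuits of depth $t$ on product inputs give range $2t+1$. The learner receives a single copy of $\sigma$ and must estimate $\rho$.

\begin{theorem}[Tomography from sources of finite range]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\sigma$ be a source of range $\kappa$ whose average state $\rho$ has rank at most $r$, and suppose that
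\[
n\ge C\cdot\frac{rd+\kappa\,(r+\ln(1/\delta))}{\eps}.
\]
Then the algorithm of Figure~\ref{fig:alg} achieves $\fid(\rho,\hrho)\ge1-\eps$ with probability at least $1-\delta$. It can be implemented with this guarantee in $\poly(n)$ time.
\end{theorem}

Taking $\kappa=1$ shows that Theorem~\ref{thm:iid} holds unchanged for registers that are independent but not identical. At constant $\delta$, it holds unchanged for every range $\kappa\le d$. In general the bound is the sum of two costs: that of quantum tomography from perfect copies, and that of learning a \emph{classical} distribution on $r$ points from a source of range $\kappa$. Both are necessary (Theorem~\ref{thm:lower}).

Work since~\cite{PSTW25} has refined the problem for inputs $\rho^{\otimes n}$ in several ways. There is now an analysis free of the Schur transform~\cite{LT26}, and there are tight trace distance bounds for measurements on few copies at a time~\cite{KLMR26,NZ26}. The closest to our analysis is~\cite{PSTW26}, which proves sub-gamma tail bounds for Hayashi's measurement on random purifications and derives relative-error and $\chi^2$ guarantees.

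Less is known for other inputs. Zambrano~\cite{Zam26} learns the time-averaged state to trace distance $\eps$ from $O(dr^2/\eps^2)$ single-register measurements, even if the device reacts to earlier outcomes. This is a factor of $r$ above the rate for joint measurements, and single-register measurements cannot do better~\cite{NZ26}. De Palma, Fanizza, Mowry, and O'Donnell~\cite{DFMO25} showed that \emph{certifying} the average of a product state costs no more than in the identical case. The works~\cite{CR12,FKMO24} allow arbitrary inputs, but their target is different: they predict unmeasured registers, conditioned on the outcome. We know of no earlier result matching Theorem~\ref{thm:iid} for the average state, even for $\kappa=1$, and of none in which the range enters additively.

\subsection{Beyond finite range and exact rank}

We deduce Theorem~\ref{thm:main} from a statement that needs neither an ordering of the registers nor a promise on the rank.

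\begin{definition}[Colorable sources]
A source is \emph{$(\chi,\kappa)$-colorable} if its registers can be partitioned into blocks of size at most $\kappa$, and the blocks colored with $\chi$ colors, so that the joint state of the blocks of any one color is the tensor product of their states.
\end{definition}

A source of range $\kappa$ is $(2,\kappa)$-colorable: cut it into intervals of length $\kappa$ and alternate the colors. A source on $\mathbb Z^D$ in which sets at $\ell_\infty$-distance greater than $\ell$ are independent is $(2^D,\ell^D)$-colorable. Write $\tau=\tau_r(\rho)$ for the sum of all but the $r$ largest eigenvalues of $\rho$.

\begin{theorem}[Tomography from colorable sources]\label{thm:general}
For every $(\chi,\kappa)$-colorable source and every $1\le r\le d$, with probability at least $1-\delta$,
\[
1-\fid(\rho,\hrho)\le C\cdot\Big(\tau+\frac{rd+\chi r^2+\chi\kappa\,(r+\ln(1/\delta))}{n}\Big),
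\]
where $C$ is an absolute constant. This holds for an implementation running in $\poly(n,d)$ time.
\end{theorem}

Theorem~\ref{thm:main} follows by setting $\chi=2$ and $\tau=0$. The term $\tau$ is useful because drift can turn a low-rank state into an average of full rank. For identical copies and constant $\delta$, a bound of this kind with a sharper constant on $\tau$ appears in \cite[Theorem 1.6]{PSTW26}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $2\le r\le d$, and let $\eps$ and $\delta$ be below an absolute constant. Suppose that an algorithm achieves fidelity $1-\eps$ with probability $1-\delta$ on all $(\chi,\kappa)$-colorable $n$-register sources whose average state has rank at most $r$. Then
\[
n=\Omega\Big(\frac{rd+\chi r^2+\chi\kappa\,(r+\ln(1/\delta))}{\eps}\Big).
\]
The bound with $\chi=1$ also holds for sources of range $\kappa$.
\end{theorem}

The restriction $r\ge2$ is needed, since a pure average state forces $\sigma=\rho^{\otimes n}$. The theorem separates two kinds of dependence that cost the same classically. At full rank, correlations inside small blocks have an additive cost, whereas correlations among $\chi$ large groups of perfect copies cost a full factor of $\chi$.

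\subsection{A bound for every source}

For the expected error, two-register marginals $\sigma_{ij}$ suffice. For $i<j$, let $\phi_{ij}$ be the least $\phi\in[0,1]$ such that $\sigma_{ij}\succeq(1-\phi)\cdot\rho_i\otimes\omega$ for some state $\omega$. This is a Doeblin-type coefficient, and it vanishes when the two registers are independent. Define
\[
\kappa(\sigma)=1+\max_i\sum_{j>i}\phi_{ij}.
\]

\begin{theorem}[Expected error]\label{thm:mean}
For every source and every $1\le r\le d$,
\[
\E\big[1-\fid(\rho,\hrho)\big]\le C\cdot\Big(\tau+\frac{r\,(d+\kappa(\sigma))}{n}\Big).
\]
\end{theorem}

We have $\kappa(\sigma)\le\kappa$ if each register is correlated with fewer than $\kappa$ others, in any geometry. We also have $\kappa(\sigma)\le\kappa$ for a device with an arbitrary quantum memory that is reset, independently before each emission, with probability $1/\kappa$. Indeed, in that case $\phi_{ij}\le(1-1/\kappa)^{j-i}$.

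\subsection{Why short correlations are cheap}

Let $\{M_\mu\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Then
\[
\sum_\mu M_\mu^2=d\cdot I\qquad\text{and}\qquad\sum_\mu M_\mu\otimes M_\mu=\mathrm{SWAP}.
\]
Consider estimating all $d^2$ coordinates of $\rho$. Each register contributes about $d$ to the total variance, while a correlated pair contributes only $O(1)$. This is a form of monogamy: two registers cannot be strongly positively correlated in every observable at once. For diagonal matrices both contributions are of order $1$, which explains the classical factor of $\kappa$. The second moment formula of~\cite{PSTW25} holds for all symmetric states, so it can be combined with this remark to bound the mean squared Frobenius error. Theorem~\ref{thm:mean} comes from a weighted version of that calculation.

High probability is harder. A single direction really can have $\kappa$ times its usual variance, so a union bound over a net of directions gives $\kappa r^2$ instead of $r^2+\kappa r$. We use the PAC-Bayesian method~\cite{CG17,Zhi24}, in which each test direction is blurred by Gaussian noise. The unblurred direction pays the factor $\kappa$, but only once. The noise averages over all directions, so monogamy applies to it. An exact formula for the Laplace transform of $\bG\bG^\dagger$ lets us carry this out on entangled inputs.

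\subsection{Discussion}

\paragraph{General geometries with high probability.}
Suppose that the source has a dependency graph of degree $\kappa$. Theorem~\ref{thm:mean} gives the optimal bound at constant $\delta$. For graphs without small blocks, such as expanders, Theorem~\ref{thm:general} gives only the weaker term $\kappa r^2$. Does the bound of Theorem~\ref{thm:main} hold for every such graph?

\paragraph{Devices that react to the learner.}
Our algorithm stores all the registers and measures once, so the device sees no outcomes. What is the best rate for a learner who measures a few registers at a time, against a device that adapts?

\subsection{Organization}
Section~\ref{sec:prelim} collects facts on the Bures distance and Gaussian matrices. Section~\ref{sec:meas} computes the Laplace transform of the measurement and implements it efficiently. Section~\ref{sec:split} splits the error into two parts and bounds the first. Section~\ref{sec:upper} bounds the second, proving Theorems~\ref{thm:mean} and~\ref{thm:general}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

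\section{Preliminaries}\label{sec:prelim}

Random variables are set in boldface. The norms $\norm\cdot_1$, $\norm\cdot_2$, and $\norm\cdot_\infty$ are Schatten norms, and $\norm X_{(k)}^2$ is the sum of the $k$ largest squared singular values of $X$. Fidelity is $\fid(\rho,\rho')=\norm{\rho^{1/2}\rho'^{1/2}}_1^2$. Running time counts one- and two-qubit gates together with classical processing. For $M\in\C^{d\times d}$ and $S\subseteq[n]$, we let $M_S$ be the sum over $i\in S$ of $M$ acting on register $i$. Thus $\tr(\sigma M_{[n]})=n\tr(\rho M)$.

\subsection{The Bures distance}

For $X,X'\succeq0$, put $\DB(X,X')^2=\tr X+\tr X'-2\norm{X^{1/2}X'^{1/2}}_1$. This defines a metric, and $\DB(GG^\dagger,G'G'^\dagger)\le\norm{G-G'}_2$ for matrices $G,G'$ of the same shape~\cite{BJL19}. Taking $G=(X^{1/2}\ \ 0)$ and $G'=(X^{1/2}\ \ X'^{1/2})$ gives
\begin{equation}\label{eq:add}
\DB(X,X+X')\le\sqrt{\tr X'}.
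\end{equation}
For states $\rho,\rho'$ and $c\ge0$, completing the square gives
\begin{equation}\label{eq:scale}
\DB(c^2\rho',n\rho)^2=c^2+n-2c\sqrt{n\,\fid(\rho,\rho')}\ge n\,(1-\fid(\rho,\rho')).
\end{equation}

The next statement uses the optimal measurement of Fuchs and Caves~\cite{FC95}.

\begin{proposition}[A bounded witness]\label{prop:witness}
Let $R\succ0$ and $R+\Delta\succeq0$. There is a Hermitian $M$ with $\norm M_\infty\le1$ such that both $\DB(R,R+\Delta)^2$ and $\tr(RM^2)$ are at most $\tr(M\Delta)$.
\end{proposition}
\begin{proof}
Let $X=R^{-1/2}(R^{1/2}(R+\Delta)R^{1/2})^{1/2}R^{-1/2}$, so that $XRX=R+\Delta$. In an eigenbasis of $X$, let $x_a$ and $y_a$ be the diagonal entries of $R$ and $R+\Delta$. Then $\sum_a\sqrt{x_ay_a}=\tr(XR)=\norm{R^{1/2}(R+\Delta)^{1/2}}_1$, and therefore
\[
\DB(R,R+\Delta)^2=\sum_a(\sqrt{y_a}-\sqrt{x_a})^2\le\sum_a\frac{(y_a-x_a)^2}{y_a+x_a}.
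\]
Take $M$ diagonal in this basis with entries $m_a=(y_a-x_a)/(y_a+x_a)$. The last sum equals $\tr(M\Delta)$. It also equals $\sum_am_a^2(x_a+y_a)$, which is at least $\tr(RM^2)$.
\end{proof}

\subsection{Gaussian matrices}

The measure $\gamma$ on $\C^{d\times d}$ has density $\pi^{-d^2}e^{-\norm G_2^2}$. Wick's formula gives
\begin{equation}\label{eq:wick}
\int\proj G^{\otimes n}\,\gamma(dG)=n!\cdot\sym,
\end{equation}
where $\sym$ projects onto the symmetric subspace of $(\C^d\otimes\C^d)^{\otimes n}$. Gordon's bound~\cite{Ver18}, applied to the real and imaginary parts, gives $\int\norm G_\infty\,\gamma(dG)\le2\sqrt{2d}$.

We need the following operator inequality. Its proof adapts Buchholz's treatment of pairings in the noncommutative Khintchine inequality~\cite{Buc01}.

\begin{proposition}[Exponential of a Gaussian series]\label{prop:series}
Let $\bZ=\sum_\mu\boldsymbol g_\mu H_\mu$, where the $H_\mu$ are Hermitian and the $\boldsymbol g_\mu$ are independent real standard Gaussians. If $V=\E\bZ^2\preceq I$, then $\E e^{\bZ}\preceq I+V$.
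\end{proposition}
\begin{proof}
Define $W\ket v=\sum_\mu H_\mu\ket v\otimes\ket\mu$. Then $W^\dagger W=V$, so $\norm W_\infty\le1$. By Wick's formula, $\E\bZ^{2p}$ is a sum over the $(2p-1)!!$ pairings of $[2p]$. Each summand is the sum of $H_{\mu_1}\cdots H_{\mu_{2p}}$ over all index sequences in which paired indices agree.

Read such a product from right to left. At the first member of a pair, apply $W$, which creates an auxiliary tensor factor. At the second member, apply $W^\dagger$ to that factor. This writes the summand as $W^\dagger XW$ with $\norm X_\infty\le1$, so its expectation in $\ket v$ has modulus at most $\bra vV\ket v$. Hence $\E\bZ^{2p}\preceq(2p-1)!!\cdot V$. The odd moments vanish, and $\sum_{p\ge1}(2p-1)!!/(2p)!=e^{1/2}-1\le1$.
\end{proof}

\section{The measurement on an arbitrary source}\label{sec:meas}

\subsection{Its Laplace transform}

We use random purification as a black box.

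\begin{theorem}[\cite{TWZ25}; see {\cite[Theorem 1.1]{PSTW25}}]\label{thm:purify}
There is a channel that, for every state $\omega$ on $\C^d$, maps $\omega^{\otimes n}$ to a mixture of states $\proj u^{\otimes n}$ in which each $\ket u\in\C^d\otimes\C^d$ purifies $\omega$. It can be implemented to diamond distance $\eta$ in time $\poly(n,\log d,\log(1/\eta))$.
\end{theorem}

Let $\Phi$ denote a uniformly random permutation followed by this channel. Its behavior on inputs that are not tensor powers is also studied in~\cite{GML25}. We need only the following.

\begin{lemma}\label{lem:marginal}
For every source $\sigma$, the state $\Phi(\sigma)$ is supported on the symmetric subspace, and $\tr\big(\Phi(\sigma)(A\otimes I)^{\otimes n}\big)=\tr(\sigma A^{\otimes n})$ for all $A\in\C^{d\times d}$.
\end{lemma}
\begin{proof}
Both assertions are linear in $\sigma$, and neither changes if we average $\sigma$ over permutations. They hold for $\sigma=\omega^{\otimes n}$ by Theorem~\ref{thm:purify}, and these states span the permutation-invariant operators.
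\end{proof}

By~\eqref{eq:wick}, step 2 of the algorithm is therefore a valid measurement. Set $\bY=\bG\bG^\dagger$.

\begin{lemma}[Laplace transform]\label{lem:laplace}
Let $M\prec I$ be Hermitian and let $A=(I-M)^{-1}$. For every source,
\[
\E e^{\tr(M\bY)}=\det(A)^d\cdot\tr(\sigma A^{\otimes n}).
\]
\end{lemma}
\begin{proof}
The measure $e^{\tr(MGG^\dagger)}\gamma(dG)$ is $\det(A)^d$ times the image of $\gamma$ under $G\mapsto A^{1/2}G$. Since $\ket{A^{1/2}G}=(A^{1/2}\otimes I)\ket G$, equation~\eqref{eq:wick} gives
\[
\int e^{\tr(MGG^\dagger)}\,\frac1{n!}\proj G^{\otimes n}\,\gamma(dG)=\det(A)^d\cdot(A\otimes I)^{\otimes n}\,\sym.
\]
Take the trace against $\Phi(\sigma)$ and apply Lemma~\ref{lem:marginal}.
\end{proof}

Note that $A^{\otimes n}=\exp\big((-\ln(I-M))_{[n]}\big)$. Replacing $M$ by $sM$ and expanding the logarithm of the transform to second order in $s$, we obtain
\begin{equation}\label{eq:moments}
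\E\bY=n\rho+dI,\qquad
\Var[\tr(M\bY)]=d\tr(M^2)+n\tr(\rho M^2)+\Var_\sigma[M_{[n]}],
\end{equation}
where $\Var_\sigma$ is the variance of an observable in the state $\sigma$.

\subsection{An efficient implementation}

To allow for rounding, call a matrix $\widehat G$ of rank at most $r$ \emph{admissible for $G$} if there is a $\widetilde G$ such that
\[
\norm{\widetilde G-G}_2\le1\qquad\text{and}\qquad\norm{\widehat G-\widetilde G}_2^2\le1+\min_{\mathrm{rank}\,X\le r}\norm{X-\widetilde G}_2^2.
\]
Our analysis will apply to every admissible $\widehat G$. If $\widehat G=0$, the algorithm may output any state.

The efficient algorithm of~\cite{PSTW25} measures the purified registers separately, and its analysis assumes that they are copies of a pure state. We implement step 2 itself, using the familiar description of Hayashi's measurement as heterodyne detection. See~\cite{WVGL26} for efficient implementations of other covariant measurements.

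\begin{proposition}\label{prop:efficient}
There is a $\poly(n,d)$-time algorithm that computes a matrix $\widehat{\bG}$ with the following property. For every source, it can be coupled with the ideal outcome $\bG$ so that it is admissible for $\bG$ except with probability $e^{-n}/2$.
\end{proposition}
\begin{proof}
Step 1 is efficient by Theorem~\ref{thm:purify}. The symmetric subspace has an orthonormal basis $\ket K$ indexed by occupation numbers $K_{ab}\ge0$ summing to $n$. There is a polynomial-size circuit that converts $\ket K$ into the list of these $d^2$ numbers~\cite[Result 3]{LCG24}. In this basis,
\[
\frac1{\sqrt{n!}}\,\bra K\cdot\ket G^{\otimes n}=\prod_{a,b}\frac{G_{ab}^{K_{ab}}}{\sqrt{K_{ab}!}}.
\]
So step 2 amounts to measuring each of the $d^2$ numbers separately with the POVM $\{\pi^{-1}e^{-|z|^2}\proj{e_z}\,d^2z\}$ on $\C^{n+1}$, where $\ket{e_z}=\sum_{j\le n}z^j\ket j/\sqrt{j!}$.

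Cover the disk $|z|^2\le9(n+d^2)$ by polynomially many squares of side $1/d$, and merge everything outside the squares into one outcome. The resulting POVM has polynomial dimension and polynomially many outcomes. Its entries are Gaussian integrals of polynomials over squares, which can be computed to $\poly(n,d)$ bits in polynomial time. Generic synthesis of a Naimark dilation thus implements it with $\poly(n,d)$ gates. We choose all precisions so that the outcome distribution is correct to total variation distance $e^{-n}/4$.

Lemma~\ref{lem:laplace} with $M=I/2$ gives $\E e^{\norm{\bG}_2^2/2}=2^{n+d^2}$. Hence some entry falls outside the disk with probability at most $(2e^{-9/2})^{n+d^2}\le e^{-n}/4$. Otherwise, the centers of the observed squares form a matrix $\widetilde{\bG}$ within distance $1$ of $\bG$. An approximate singular value decomposition of $\widetilde{\bG}$ yields $\widehat{\bG}$.
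\end{proof}

\section{Splitting the error}\label{sec:split}

Fix a source, a rank $r$, and a parameter $\theta\ge d$. Let $P$ project onto the span of $r$ leading eigenvectors of $\rho$, and let $Q=I-P$, so that $\tau=\tr(Q\rho)$. Let $\calM$ be the $r^2$-dimensional real space of Hermitian matrices with $M=PMP$. Define
\[
R=nP\rho P+\theta P,\qquad\norm M_R^2=\tr(RM^2),\qquad\bD=P(\bY-n\rho-dI)P.
\]
By~\eqref{eq:moments}, $\E\bD=0$. We write $R^{-1}$ for the inverse of $R$ on the range of $P$, extended by zero, and note that
\begin{equation}\label{eq:Rinv}
R^{-1}\preceq I/\theta\qquad\text{and}\qquad\sum_i\tr(\rho_iR^{-1})=n\tr(\rho R^{-1})\le r.
\end{equation}
The error inside the range of $P$ will be governed by
\[
\bT=\sup\big\{\tr(M\bD):M\in\calM,\ \norm M_\infty\le1,\ \norm M_R^2\le\tr(M\bD)\big\}.
\]

\begin{lemma}[Error decomposition]\label{lem:split}
If $\widehat{\bG}$ is admissible for $\bG$, then
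\[
n\,(1-\fid(\rho,\hrho))\le16\norm{Q\bG}_{(2r)}^2+4\bT+100r\theta+4n\tau.
\]
\end{lemma}
\begin{proof}
Put $X=\widehat{\bG}-P\bG$ and $E=\widetilde{\bG}-P\bG$. As $P\bG$ has rank at most $r$, admissibility gives $\norm{X-E}_2^2\le\norm E_2^2+1$. As $X$ has rank at most $2r$, this implies $\norm X_2^2\le2\norm X_2\norm E_{(2r)}+1$. Therefore
\[
\norm X_2\le2\norm E_{(2r)}+1\le2\norm{Q\bG}_{(2r)}+3.
\]
Now apply the triangle inequality for $\DB$ along the chain
\[
\widehat{\bG}\widehat{\bG}^\dagger,\qquad P\bY P,\qquad P\bY P+(\theta-d)P=R+\bD,\qquad R,\qquad nP\rho P,\qquad n\rho.
\]
The first link has length at most $\norm X_2$. The third has length at most $\sqrt{\bT}$, by Proposition~\ref{prop:witness}. By~\eqref{eq:add}, the second and fourth have length at most $\sqrt{r\theta}$, and the fifth at most $\sqrt{n\tau}$. Using~\eqref{eq:scale} and $r\theta\ge1$,
\[
\sqrt{n\,(1-\fid(\rho,\hrho))}\le2\norm{Q\bG}_{(2r)}+\sqrt{\bT}+5\sqrt{r\theta}+\sqrt{n\tau}.
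\]
Squaring and applying Cauchy--Schwarz proves the lemma.
\end{proof}

The first term can be handled with no assumption on the source. Let $\bN$ be the outcome of measuring $Q_{[n]}$ on $\sigma$, in a separate hypothetical experiment. Then $\E\bN=n\tau$.

\begin{lemma}[The error outside the leading eigenspace]\label{lem:tail}
For every source and all $m,t\ge0$,
\[
\Pr\big[\norm{Q\bG}_{(2r)}^2>64rd+8m+8t\big]\le2e^{-t}+2\Pr[\bN>m].
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projector of $Q_{[n]}$ for eigenvalues at most $m$. We have
\[
\sigma\preceq2\,\Pi\sigma\Pi+2\,(I-\Pi)\sigma(I-\Pi),
\]
and the second summand has trace $2\Pr[\bN>m]$. It suffices to show that the event has measure at most $e^{-t}$ on the subnormalized input $\Pi\sigma\Pi$. Lemma~\ref{lem:laplace} applies to this input by linearity.

The quantity $\norm{Q\bG}_{(2r)}$ is the maximum of the seminorm $X\mapsto\norm{X^\dagger Q\bG}_2$ over the operator-norm unit ball of $\C^{d\times2r}$. This ball has a $\frac12$-net of size at most $5^{4rd}$, and the maximum over the ball is at most twice the maximum over the net. For $X$ in the net, let $M=\frac12QXX^\dagger Q$ and $A=(I-M)^{-1}$. Then $\det A\le2^{2r}$ and $A\preceq P+2Q$, so $A^{\otimes n}\preceq2^{Q_{[n]}}$. On input $\Pi\sigma\Pi$, it follows that
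\[
\E\exp\big(\tfrac12\norm{X^\dagger Q\bG}_2^2\big)\le2^{2rd+m}.
\]
Let $u=8rd+m+t$. By Markov's inequality and a union bound, $\frac12\norm{X^\dagger Q\bG}_2^2\le u$ on the whole net, outside an event of measure at most $50^{2rd}2^me^{-u}\le e^{-t}$. When this holds, $\norm{Q\bG}_{(2r)}^2\le8u$.
\end{proof}

\section{The upper bounds}\label{sec:upper}

It remains to bound $\bT$. Both of our arguments use a standard Gaussian vector $\bxi$ in the Euclidean space $(\calM,\norm\cdot_R)$, drawn independently of $\bG$. In particular, $\E\norm{\bxi}_R^2=r^2$. The second inequality below is the monogamy property described in the introduction.

\begin{lemma}[The Gaussian test matrix]\label{lem:xi}
We have
\[
\E\bxi^2\preceq2rR^{-1},\qquad\pm\E[\bxi\otimes\bxi]\preceq2R^{-1}\otimes I,\qquad\Pr[\norm{\bxi}_\infty\le8]\ge\tfrac12.
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $R$ on the range of $P$, with eigenvalues $R_1,\dots,R_r\ge\theta$. Then $\norm M_R^2=\sum_{a,b}\frac{R_a+R_b}2|M_{ab}|^2$. So the entries $\bxi_{ab}$ with $a\le b$ are independent centered Gaussians, real on the diagonal and circular off it, with
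\[
w_{ab}:=\E|\bxi_{ab}|^2=\frac2{R_a+R_b}\le\frac2{R_a}.
\]
The matrix $\E\bxi^2$ is diagonal with entries $\sum_bw_{ab}$, which proves the first claim.

Next, $\E[\bxi\otimes\bxi]=D\cdot\mathrm{SWAP}$, where $D=\sum_{a,b}w_{ab}\proj{ab}$. The matrix $D\succeq0$ commutes with $\mathrm{SWAP}$. Hence $\pm D\cdot\mathrm{SWAP}\preceq D\preceq2R^{-1}\otimes I$.

Finally, $w_{ab}\le1/\theta\le1/r$. Adding an independent centered Gaussian matrix to $\bxi$ can therefore give it the law of $(\boldsymbol X+\boldsymbol X^\dagger)/\sqrt{2r}$, where $\boldsymbol X$ is a standard complex Gaussian $r\times r$ matrix. Jensen's inequality gives $\E\norm{\bxi}_\infty\le2\cdot2\sqrt{2r}/\sqrt{2r}=4$, and Markov's inequality gives the third claim.
\end{proof}

\subsection{Warmup: the expected error}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Take $\theta=d$. The norm of the functional $M\mapsto\tr(M\bD)$ on $(\calM,\norm\cdot_R)$ is $(\E_{\bxi}\tr(\bxi\bD)^2)^{1/2}$. For any $M$ in the supremum defining $\bT$,
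\[
\tr(M\bD)^2\le\norm M_R^2\cdot\E_{\bxi}\tr(\bxi\bD)^2\le\tr(M\bD)\cdot\E_{\bxi}\tr(\bxi\bD)^2.
\]
Thus $\bT\le\E_{\bxi}\tr(\bxi\bD)^2$. For fixed $M\in\calM$, expanding $\Var_\sigma[M_{[n]}]$ in~\eqref{eq:moments} gives
\[
\E\tr(M\bD)^2\le2\norm M_R^2+2\sum_{i<j}\tr\big((M\otimes M)(\sigma_{ij}-\rho_i\otimes\rho_j)\big).
\]
If $\phi_{ij}=0$, the corresponding summand vanishes. Otherwise, write $\sigma_{ij}=(1-\phi_{ij})\rho_i\otimes\omega+\phi_{ij}\omega'$. Here $\omega'$ is a state whose first marginal is $\rho_i$; call its second marginal $\omega''$. Then
\[
\sigma_{ij}-\rho_i\otimes\rho_j=\phi_{ij}\,(\omega'-\rho_i\otimes\omega'').
\]
Both states on the right have first marginal $\rho_i$. By Lemma~\ref{lem:xi}, averaging the summand over $M=\bxi$ gives at most $4\phi_{ij}\tr(\rho_iR^{-1})$. With~\eqref{eq:Rinv}, we conclude that
\[
\E\bT\le2r^2+8r\,\kappa(\sigma).
\]
Integrating Lemma~\ref{lem:tail} over $m=t$ gives $\E\norm{Q\bG}_{(2r)}^2\le64rd+32+32n\tau$. Lemma~\ref{lem:split} now proves the theorem. The implementation of Proposition~\ref{prop:efficient} adds at most $e^{-n}/2\le1/n$ to the expected error.
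\end{proof}

\subsection{Exponential moments of a colorable source}

From now on $\sigma$ is $(\chi,\kappa)$-colorable, and
\[
L=\chi\kappa,\qquad\theta=d+\chi(r+\kappa).
\]
For Hermitian $M$, define
\[
K(M)=\sum_{\text{blocks }S}\Big(\ln\tr(\sigma e^{M_S})-\tr(\sigma M_S)\Big).
\]
Each summand is nonnegative by Jensen's inequality. For $M\in\calM$ with $\norm M_\infty<1$, define
\[
\psi(M)=\ln\E e^{\tr(M\bD)}.
\]
The function $\psi$ is convex, since it is the cumulant generating function of a classical random matrix. We do not need $K$ to be convex.

\begin{lemma}[A fixed direction]\label{lem:fixed}
Let $M$ be Hermitian.
\begin{enumerate}
\item[(a)] If $\norm M_\infty\le1/\kappa$, then $K(M)\le\kappa n\tr(\rho M^2)$.
\item[(b)] If $0\preceq M\preceq I/L$, then $\ln\tr(\sigma e^{M_{[n]}})\le2n\tr(\rho M)$.
\item[(c)] If $M\in\calM$ and $\norm M_\infty\le1/(2\sqrt L)$, then $\psi(M)\le2\norm M_R^2+\frac1{2\chi}K(2\chi M)$.
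\end{enumerate}
\end{lemma}
\begin{proof}
Every observable in this proof is diagonal in the product of eigenbases of $M$. After measuring $\sigma$ in that basis, we may treat all of them as classical random variables. H\"older's inequality across the colors, as in~\cite{Jan04}, and independence within each color give
\begin{equation}\label{eq:holder}
\ln\tr(\sigma e^{M_{[n]}})\le n\tr(\rho M)+\frac1\chi K(\chi M).
\end{equation}

For (a), use $e^x\le1+x+x^2$ for $|x|\le1$. This bounds the summand of block $S$ by $\tr(\sigma(M_S)^2)$, and $(M_S)^2\preceq\kappa\,(M^2)_S$ by Cauchy--Schwarz.

For (b), combining~\eqref{eq:holder} with (a) gives the bound $n\tr(\rho M)+Ln\tr(\rho M^2)$, and $LM^2\preceq M$.

For (c), we have $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$. By Lemma~\ref{lem:laplace} and Cauchy--Schwarz,
\begin{align*}
\psi(M)&\le d\tr(M^2)+\ln\tr\big(\sigma e^{(M+M^2)_{[n]}}\big)-n\tr(\rho M)\\
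&\le d\tr(M^2)+\frac12\ln\tr\big(\sigma e^{(2M^2)_{[n]}}\big)+\frac12\Big(\ln\tr\big(\sigma e^{(2M)_{[n]}}\big)-2n\tr(\rho M)\Big).
\end{align*}
By (b), the first two terms total at most $d\tr(M^2)+2n\tr(\rho M^2)\le2\norm M_R^2$. By~\eqref{eq:holder}, the last term is at most $K(2\chi M)/(2\chi)$.
\end{proof}

Part (a) loses a factor of $\kappa$, and it requires $M$ to have norm at most $1/\kappa$. A Gaussian direction does better in both respects.

\begin{lemma}[A Gaussian direction]\label{lem:random}
If $32Ls^2\le1$, then $\E K(4\chi s\,\bxi)\le32\chi s^2\cdot r\theta$.
\end{lemma}
\begin{proof}
Fix a block $S$ and let $\bZ=4\chi s\,\bxi_S$. Expand $(\bxi_S)^2$ into terms acting on one register and on two. Lemma~\ref{lem:xi} gives $\E(\bxi_S)^2\preceq2(r+\kappa)(R^{-1})_S$. Since $\chi(r+\kappa)\le\theta$,
\[
V:=\E\bZ^2\preceq32\chi s^2\theta\cdot(R^{-1})_S\preceq32Ls^2\cdot I\preceq I.
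\]
Now $\E\bZ=0$, so Proposition~\ref{prop:series} and $\ln x\le x-1$ imply
\[
\E\big[\ln\tr(\sigma e^{\bZ})-\tr(\sigma\bZ)\big]\le\tr(\sigma\E e^{\bZ})-1\le\tr(\sigma V)\le32\chi s^2\theta\sum_{i\in S}\tr(\rho_iR^{-1}).
\]
Sum over the blocks and use~\eqref{eq:Rinv}.
\end{proof}

\subsection{The high probability bound}

\begin{proposition}\label{prop:T}
For every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\bT\le49r\theta+2080L\,(t+1).
\]
\end{proposition}
\begin{proof}
Set $s=1/(32\sqrt L)$, and let $\mu$ be the law of $s\bxi$ on $\calM$. Consider the random variable
\[
\boldsymbol U=\int_{\norm X_\infty<1}e^{\tr(X\bD)-\psi(X)}\,\mu(dX).
\]
By Fubini's theorem $\E\boldsymbol U\le1$, so $\ln\boldsymbol U\le t$ with probability at least $1-e^{-t}$. Fix an outcome with this property. For every probability measure $\nu$ supported on $\{\norm X_\infty<1\}$, Jensen's inequality gives
\begin{equation}\label{eq:pac}
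\int\big(\tr(X\bD)-\psi(X)\big)\,\nu(dX)\le\mathrm{KL}(\nu\,\|\,\mu)+t.
\end{equation}
This holds for all $\nu$ at once, so $\nu$ may depend on the outcome.

Let $M$ be any matrix in the supremum defining $\bT$, and let $\beta=1/(1040L)$. Let $\bxi'$ be $\bxi$ conditioned on $\norm{\bxi}_\infty\le8$. This event has probability $p\ge\frac12$ by Lemma~\ref{lem:xi}. Take $\nu$ to be the law of $\beta M+s\bxi'$, which is supported on matrices of norm at most $\frac12$. The law of $\bxi'$ is symmetric under negation. Hence $\nu$ has mean $\beta M$, and
\[
\mathrm{KL}(\nu\,\|\,\mu)=\ln\frac1p+\E\frac{\norm{\beta M+s\bxi'}_R^2-\norm{s\bxi'}_R^2}{2s^2}\le1+512L\beta^2\norm M_R^2.
\]

By convexity, $\psi(\beta M+s\bxi')\le\frac12\psi(2\beta M)+\frac12\psi(2s\bxi')$. Both arguments on the right have norm at most $1/(2\sqrt L)$, so Lemma~\ref{lem:fixed}(c) applies to each. For the first, $\norm{4\chi\beta M}_\infty\le1/\kappa$, and Lemma~\ref{lem:fixed}(a) gives
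\[
\tfrac12\psi(2\beta M)\le4\beta^2\norm M_R^2+\frac1{4\chi}K(4\chi\beta M)\le8L\beta^2\norm M_R^2.
\]
For the second, the upper bound in Lemma~\ref{lem:fixed}(c) is nonnegative and defined on all of $\calM$. Removing the conditioning therefore costs at most a factor of $2$, and Lemma~\ref{lem:random} gives
\[
\tfrac12\E\psi(2s\bxi')\le2\E\Big[4s^2\norm{\bxi}_R^2+\frac1{4\chi}K(4\chi s\,\bxi)\Big]\le8s^2r^2+16s^2r\theta\le24s^2r\theta.
\]
Substituting these estimates into~\eqref{eq:pac},
\[
\beta\tr(M\bD)\le520L\beta^2\norm M_R^2+24s^2r\theta+t+1.
\]
Since $\norm M_R^2\le\tr(M\bD)$ and $520L\beta=\frac12$, the first term on the right is at most half of the left side. Thus $\tr(M\bD)\le2080L\,(24s^2r\theta+t+1)\le49r\theta+2080L\,(t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\delta\ge e^{-n}$, since otherwise the claimed bound exceeds $1$. Let $t=\ln(10/\delta)$. Lemma~\ref{lem:fixed}(b) with $M=Q/L$ gives $\E e^{\bN/L}\le e^{2n\tau/L}$, and so $\Pr[\bN>2n\tau+Lt]\le e^{-t}$. By Lemma~\ref{lem:tail},
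\[
\norm{Q\bG}_{(2r)}^2\le64rd+16n\tau+16Lt
\]
except with probability $4e^{-t}$. Proposition~\ref{prop:T} fails with probability at most $e^{-t}$, and the implementation of Proposition~\ref{prop:efficient} fails with probability at most $\delta/2$. These probabilities total at most $\delta$. When no failure occurs, Lemma~\ref{lem:split} gives
\[
n\,(1-\fid(\rho,\hrho))=O\big(n\tau+r\theta+L(t+1)\big)=O\big(n\tau+rd+\chi r^2+\chi\kappa\,(r+\ln(1/\delta))\big).\qedhere
\]
\end{proof}

\section{The lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower} one term at a time. Recall that fidelity at least $1-\eps$ implies trace distance at most $\sqrt\eps$.

\subsection{Perfect copies and repeated samples}

Tensor powers belong to every class of sources that we consider. Hence Yuen's bound $n=\Omega(rd/\eps)$ for rank-$r$ tomography in fidelity applies~\cite{Yue23}.

Next, draw $m=\lceil n/L\rceil$ independent samples from a distribution $p$ on $[r]$, where $L=\chi\kappa$. Write each sample into $L$ consecutive registers in the standard basis, and keep the first $n$ registers. Splitting each run into $\chi$ blocks of different colors shows that this source is $(\chi,\kappa)$-colorable. When $\chi=1$, it has range $\kappa$. Its average state is $\mathrm{diag}(p)$, so the diagonal of $\hrho$ estimates $p$ to total variation distance $\sqrt\eps$. That task requires $m=\Omega((r+\ln(1/\delta))/\eps)$ samples~\cite{Can20}. For small $\eps$ this forces $m\ge2$, and then
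\[
n\ge Lm/2=\Omega\big(\chi\kappa\,(r+\ln(1/\delta))/\eps\big).
\]
These two arguments prove the claim for sources of range $\kappa$.

\subsection{Correlated groups of perfect copies}

It remains to prove that $n=\Omega(\chi r^2/\eps)$. For bounded $r$ this follows from the previous bound, so we assume that $r$ is large. Decreasing it by one if necessary, we also assume that it is even. We work in $\C^r$ and put $m=\lceil n/\chi\rceil$. The plan is to write $\rho^{\otimes m}$ as a mixture of states that do not depend on $\rho$, and to prepare all $\chi$ groups from a single draw of this mixture.

\begin{lemma}[Tensor powers as mixtures]\label{lem:mixture}
There are states $\omega_H$ on $(\C^r)^{\otimes m}$, indexed by invertible $H\in\C^{r\times r}$, and probability densities $p_\rho$, indexed by full-rank states $\rho$, such that
\[
\rho^{\otimes m}=\int\omega_H\,p_\rho(H)\,dH.
\]
If $\rho=(I+\eta J)/r$ for a traceless Hermitian unitary $J$ and $0\le\eta\le\frac12$, then $\mathrm{KL}(p_\rho\,\|\,p_{I/r})\le3\eta^2(r^2+m)$.
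\end{lemma}
\begin{proof}
For $X\succ0$, let $g_X(H)=\pi^{-r^2}\det(X)^{-r}e^{-\tr(X^{-1}HH^\dagger)}$. This is the density of $X^{1/2}$ times a standard complex Gaussian matrix. The operator $\Gamma=\int(HH^\dagger)^{\otimes m}g_I(H)\,dH$ is positive definite. It commutes with the $m$-th tensor power of every unitary, and hence with that of every matrix. So $N_H=\Gamma^{-1}(HH^\dagger)^{\otimes m}$ is positive semidefinite, and
\begin{equation}\label{eq:mixture}
\int N_H\,g_X(H)\,dH=\Gamma^{-1}(X^{1/2})^{\otimes m}\,\Gamma\,(X^{1/2})^{\otimes m}=X^{\otimes m}.
\end{equation}
The first claim follows with $\omega_H=N_H/\tr N_H$ and $p_\rho(H)=g_\rho(H)\tr N_H$.

For the second, define $X$ by $X^{-1}=2\rho^{-1}-rI$, that is, $X=\frac1r(I+\eta J)(I-\eta J)^{-1}$. Then $\det X=r^{-r}$ and $\tr X=(1+\eta^2)/(1-\eta^2)$. Comparing normalizations, we find that $g_\rho^2/g_{I/r}=(1-\eta^2)^{-r^2}g_X$. Jensen's inequality and the trace of~\eqref{eq:mixture} give
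\[
\mathrm{KL}(p_\rho\,\|\,p_{I/r})\le\ln\int\frac{p_\rho^2}{p_{I/r}}=r^2\ln\frac1{1-\eta^2}+m\ln\frac{1+\eta^2}{1-\eta^2}\le3\eta^2(r^2+m).\qedhere
\]
\end{proof}

Let $\sigma_\rho$ consist of the first $n$ registers of $\int\omega_H^{\otimes\chi}\,p_\rho(H)\,dH$. Each of the $\chi$ groups is a tensor power of $\rho$. So $\sigma_\rho$ is $(\chi,1)$-colorable, hence $(\chi,\kappa)$-colorable, and its average state is $\rho$. It can be prepared from one sample of $p_\rho$ without knowing $\rho$.

There is an absolute constant $c>0$ and a family of at least $e^{cr^2}$ traceless Hermitian unitaries with $\norm{J-J'}_1\ge cr$ for all distinct members~\cite{HHJ+17}. Take $\eta=5\sqrt\eps/c$, which is at most $\frac12$ for small $\eps$. The states $(I+\eta J)/r$ are then more than $2\sqrt\eps$ apart in trace distance. A successful tomography algorithm thus identifies a uniformly random member of the family from one sample of $p_\rho$, with probability at least $2/3$. Fano's inequality and Lemma~\ref{lem:mixture} give
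\[
3\eta^2(r^2+m)\ge\tfrac23cr^2-\ln2.
\]
For large $r$ and small $\eps$, this forces $m=\Omega(r^2/\eps)$ and $m\ge2$. Therefore $n\ge\chi m/2=\Omega(\chi r^2/\eps)$, which proves Theorem~\ref{thm:lower}.\qed

\end{document}
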